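# Closed-Form Layer-wise Networks Trade Depth for Samples at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether useful features can be learned without backpropagation (BP) is a question shared by neuroscience and machine learning. Wu et al. (2022) proved that a network whose weights are kernel mean embeddings, that is, sums over the examples, can fit any training set in one forward pass. We answer two questions that their result raises. First, *what does each additional layer buy?* Second, *can sums learn features that generalize?* We prove that $L$ layers of sums find features of order $k$ in dimension $d$ from $O(d^{k/2+1/L})$ examples, and that in mean square no estimator of degree $L$ in the labels improves on this rate. The upper bound holds for every input distribution with a Poincaré inequality, and the network is not told which one. As a consequence, the sample exponent $k/2$ of Gaussian multi-index models of leap $k$ extends, up to an arbitrarily small loss, to every isotropic log-concave distribution.

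## 1 INTRODUCTION

BP asks every layer to receive exact error signals from the layers above it, and it is unclear how a brain could supply them. This has motivated networks that are built one layer at a time (Belilovsky et al., 2019; Ma et al., 2020; Pogodin and Latham, 2020). Wu et al. (2022) removed optimization altogether. Each of their weights is a sum of features over a class, and stacking such layers drives the Hilbert-Schmidt Independence Criterion (HSIC; Gretton et al., 2005) to its maximum on the training set.

Their theorem does not concern unseen data, and its proof needs only two layers with very small bandwidths. Two questions therefore remain.

1. *What does each additional layer buy?*
2. *Can sums learn features that generalize?*

Our answer to Question 1 is that depth buys samples, at an exchange rate that can be computed exactly. Suppose that the relevant directions of $\mathbb R^d$ first become visible in moments of order $k$. For every even $L$, we show that $L$ layers of sums find them from $O(d^{k/2+1/L})$ examples. We prove a matching lower bound for every estimator that is a polynomial of degree $L$ in the labels, even if it uses unlimited computation on the inputs.

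Our answer to Question 2 is yes. Stacks of these layers learn every multi-index model of leap $k$ at the same rate. They need only a Poincaré inequality for the input, whose distribution may be unknown and whose coordinates may be dependent. For example, they learn the noisy XOR of $k$ halfspaces under any isotropic log-concave distribution from $d^{k/2+o(1)}$ examples. To our knowledge, this was not known for any polynomial-time method, with or without gradients.

**Related Work.** Feature learning is best understood for Gaussian inputs. For a single-index target whose lowest Hermite degree is $k\ge3$, rotation-invariant kernel regression needs about $d^k$ examples (Ghorbani et al., 2021). Online stochastic gradient descent needs about $d^{k-1}$ (Ben Arous et al., 2021), and smoothing the loss lowers this to about $d^{k/2}$ (Damian et al., 2023).

The work closest to ours is that of Damian, Lee and Bruna (2025). They define the generative leap $k^\star$ of a Gaussian multi-index model, attain $O(d^{\max(1,k^\star/2)})$ with the eigenvectors of a Hermite kernel U-statistic, and prove a low-degree lower bound with the same exponent. They leave other input distributions open. We borrow their idea of treating the features already found as part of the label.

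Latourelle-Vigeant and Misiakiewicz (2026) cover spherically symmetric inputs. Vempala and Xiao (2011) assume that the irrelevant directions are independent of the relevant ones. Diakonikolas, Kane and Ma (2026) allow log-concave inputs and adversarial noise, with an exponent of $d$ set by a polynomial approximation degree. Layer-wise guarantees for hierarchical targets (Daniely, 2026; Ren et al., 2026) solve an optimization problem in each layer.

Our upper bound combines tensor unfolding (Montanari and Richard, 2014), the noisy power method (Hardt and Price, 2014), random range finding (Halko et al., 2011), and the roots-of-unity formula for cumulants of Good (1975). That formula produces Appell polynomials, which also appear in recent work on Poincaré constants (Balasubramanian and Kasiviswanathan, 2026).

Our lower bound belongs to low-degree estimation (Schramm and Wein, 2022; Sohn and Wein, 2025). Those works bound the total degree, and Brennan et al. (2021) bound the number of examples per term. We restrict only the degree in the labels, and we obtain the exact exponent for each even degree.

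## 2 MODELING ADDITIVE NETWORKS

**Data.** Examples are independent copies of $(x,y)\in\mathbb R^d\times\mathbb R^\tau$. For classification, $y$ is one-hot or equals $\pm1$. We write $\eta(x)=\mathbb E[y\mid x]$.

**Assumption 1.** *We have $\mathbb Ex=0$ and $\mathbb E\|y\|^2\le1$, and every smooth $f$ satisfies $\operatorname{Var}f(x)\le\mathbb E\|\nabla f(x)\|^2$.*

The last condition is the Poincaré inequality. It holds for the standard Gaussian. By Bizeul, Klartag and Lehec (2026, Theorem 1.1), it holds for every isotropic log-concave vector after division by a universal constant. Unlike Gaussianity, it is preserved by 1-Lipschitz maps, so it also applies to hidden representations of such inputs.

**Centering to Order $k$.** Fix $k\ge2$ and let $\zeta=e^{2\pi i/(k+1)}$. Give each example $k$ fresh unlabeled inputs $x^{(1)},\dots,x^{(k)}$, called its *partners*, and form

$$\tilde x=x+\zeta x^{(1)}+\dots+\zeta^kx^{(k)}.$$

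A cyclic shift of the $k+1$ inputs shows that $\zeta\tilde x$ and $\tilde x$ have the same distribution. Therefore

$$\mathbb E\,\tilde x^{\otimes j}=0\qquad(1\le j\le k).\tag{1}$$

Subtracting one random input would remove the mean. This sum removes $k$ moments without estimating any of them.

**Layer Construction.** Let $W\in\mathbb R^{d\times q}$ have as orthonormal columns the features found so far. Initially $q=0$. Let $\chi$ be the feature map of the Gaussian kernel $e^{-\|u-u'\|^2/2}$, so that $\|\chi\|=1$. The activation of an example is

$$\phi=\chi(W^Tx,y)\otimes\big(1,\tilde x,\dots,\tilde x^{\otimes(k-1)}\big).$$

Dot products of complex vectors are bilinear, and norms are Hermitian.

A *block* has an even number $L$ of layers. It starts from $w_0\sim N(0,I_d)$. Layer $l$ reads $n$ fresh examples and sets

$$w_l=\frac1n\sum_{i=1}^n(w_{l-1}\cdot\tilde x_i)\,\phi_i\quad(l\text{ odd}),\qquad w_l=\frac1n\sum_{i=1}^n(w_{l-1}\cdot\phi_i)\,\tilde x_i\quad(l\text{ even}).\tag{2}$$

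The output is $v=\operatorname{Re}w_L\in\mathbb R^d$.

Each weight is the mean embedding of a representation scaled by the preceding layer's score. With class labels, it is a fixed linear combination of class sums. The kernel trick evaluates a pair of layers in time $O(n^2d)$.

**Network Objective.** For two independent examples, let

$$Q=\mathbb E\big[(\phi\cdot\phi')\,\tilde x\tilde x'^{\,T}\big].$$

We will see that $Q$ is real and positive semidefinite. By Eq. (1), its trace is the HSIC between $(W^Tx,y)$ and the first $k$ powers of $\tilde x$. The number $u^TQu$ is the part of that dependence which involves the unit direction $u$.

The matrix $Q$ plays the role of the label-weighted scatter matrix whose eigenvectors form the optimal weight $W^*$ of Wu et al. (2022). Our network never forms it.

**Performing Classification.** An *additive network* has $S$ stages. Stage $s$ runs $M_s$ blocks on the same examples, from independent starting vectors, and appends their outputs to $W$ by Gram–Schmidt.

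A final layer divides the values of $W^Tx$ into finitely many cells. It predicts by $\hat\eta(x)$, the average label among $n$ fresh examples in the cell of $x$, or $0$ if that cell is empty. For classification, this amounts to counting the classes in each cell. The whole network uses $(SL+1)n$ labeled examples and $kSLn$ unlabeled inputs.

**Key Difference From the Network of Wu et al.** Our layers can see the input, and they multiply it by the preceding score. They also use partners and a polynomial factor in the kernel. As in the original network, there is no gradient, backward signal, matrix inversion or eigendecomposition.

## 3 ANALYZING ADDITIVE NETWORKS

For $k\ge3$, an odd layer estimates on the order of $d^{k-1}$ numbers, possibly from far fewer examples. Its weight can be almost entirely noise. Nevertheless, the block converges to a simple limit. We prove this in App. A.

**Theorem 1.** *Let Assumption 1 hold, let $W$ be fixed, and let $L$ be even. There is a constant $C$, depending only on $k$ and $L$, such that:*

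I. *$Q$ is real and positive semidefinite, and $\operatorname{Tr}Q\le C$;*

II. *if $n\ge d^{k/2+1/L}$, then*

$$\mathbb E\big\|v-Q^{L/2}w_0\big\|^2\le C\,\frac{d^{k/2+1/L}}{n}.$$

The proof tracks the energy of the noise. The starting vector has squared norm about $d$, of which only $O(1)$ is useful. An odd layer multiplies the noise energy by at most about $d^{k-1}/n$, and an even layer by about $d/n$. After $L$ layers, $d\,(d^k/n^2)^{L/2}$ remains. The Poincaré inequality ensures that little of this noise enters the useful directions along the way.

**How Many Layers Are Needed?** We now show that the exponent in Theorem 1 is exact. Let $U\in\mathbb R^{d\times r}$ be uniformly random with orthonormal columns. Draw $N$ inputs $x_i\sim N(0,I_d)$ and conditionally independent labels $y_i\in\{\pm1\}$ with means $g(U^Tx_i)$. The link $g:\mathbb R^r\to[-\frac12,\frac12]$ satisfies two conditions:

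- its lowest nonzero Hermite component has degree $k$;
- the orthogonal maps that preserve $g$ have no common nonzero fixed vector.

For every $k\ge2$, the noisy XOR $g(z)=\frac12\operatorname{sign}(z_1\cdots z_k)$ is an example. Every even link satisfies the second condition.

An estimator has *label degree $L$* if it can be written as

$$v=\sum_{|I|\le L}c_I\prod_{i\in I}y_i,\qquad c_I\in\mathbb R^d.$$

The coefficients may depend arbitrarily on all the inputs and on independent randomness, such as partners and starting vectors. This includes every $L$-layer network whose weights are class sums of quantities affine in the earlier weights. Its width and feature maps are unrestricted, and it may reuse examples.

We measure success by the alignment

$$\mathcal A(v)=\frac{\mathbb E\|U^Tv\|^2}{\mathbb E\|v\|^2},$$

with $\mathcal A(0)=0$. Here the expectations are over $U$ and the labels, with everything else held fixed. A random direction has alignment $r/d$.

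**Theorem 2.** *Fix $g$, $L$ and $\delta\in(0,1)$. There is a constant $C$ such that, for $d\ge C$, each statement below holds with probability at least $1-\delta$ over the inputs and the independent randomness:*

I. *every estimator of label degree $L$ satisfies*

$$\mathcal A(v)\le\frac Cd\Big(\log d+\frac N{d^{k/2}}\Big)^L;$$

II. *if $L$ is even and $N=Ln$, the output of a block with $q=0$ has label degree $L$ and satisfies*

$$\mathcal A(v)\ge1-C\,\frac{d^{k/2+1/L}}N.$$

For even $L$, the best alignment therefore tends to $0$ when $N\ll d^{k/2+1/L}$ and to $1$ when $N\gg d^{k/2+1/L}$. There is no logarithmic gap. This also tells us when to stop. With $N=d^{k/2+\alpha}$ examples, every depth below $1/\alpha$ fails and every fixed even depth above $1/\alpha$ succeeds.

The proof, in App. B, expands the estimator in the label noise. Each factor of a label can amplify the signal by at most about $N/d^{k/2}$, and symmetry forces the alignment to start at order $1/d$.

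## 4 GENERALIZATION

One block finds only directions that are visible through the label and the current features. Other directions may appear later. For non-Gaussian inputs there is a further difficulty: the directions found need not be relevant themselves, since they may merely depend on relevant ones. We therefore need a notion of leap that allows arbitrary current features.

A *problem* is a distribution satisfying Assumption 1, together with a matrix $U\in\mathbb R^{d\times r}$ with orthonormal columns, such that $y$ depends on $x$ only through $U^Tx$. An orthogonal projection $P$ splits $U^Tx$ into a seen part and an unseen part,

$$a=U^TPx,\qquad b=U^T(I-P)x.$$

Define

$$\mathcal D_k(P)=\sup\big|\operatorname{Cov}\big(h(a,y),(\xi\cdot b)^j\big)\big|.$$

The supremum runs over $1\le j\le k$, unit vectors $\xi\in\mathbb R^r$, and 1-Lipschitz functions $h$ with $|h|\le1$.

**Definition 1.** *Consider a family of problems with common $r$ and $\tau$ and arbitrary $d$. It has **leap at most $k$** if, for every $\epsilon>0$, there is $\theta\in(0,1]$ with the following property. For every problem in the family and every $P$ with $\mathcal D_k(P)\le\theta$, some $(1/\theta)$-Lipschitz function $f$ satisfies $\mathbb E\|\eta(x)-f(a)\|\le\epsilon$.*

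In words, until the seen part predicts the label, the unseen part leaves a trace in its first $k$ moments. The definition is modeled on the Gaussian conditions of Damian et al. (2025) and Diakonikolas et al. (2025). Section 5 verifies it for three families.

**Theorem 3.** *Fix a family with leap at most $k$, an even $L$, and $\epsilon>0$. There are a number of stages $S$, widths $M_1,\dots,M_S$, readout cells and a constant $K$, all independent of $d$ and of the problem, such that whenever $n\ge Kd^{k/2+1/L}$:*

I. *the additive network satisfies $\mathbb E\|\hat\eta(x)-\eta(x)\|\le\epsilon$, where the expectation includes the training data;*

II. *for one-hot labels, predicting the largest coordinate of $\hat\eta$ has expected error within $2\epsilon$ of the Bayes error.*

The proof is in App. C. Because $Q$ has bounded trace, boundedly many blocks capture all its large directions. Diakonikolas et al. (2021) use a trace bound in a similar way for Gaussian inputs. Next, some stage adds almost nothing to the span of $U$, by the pigeonhole argument of strong regularity lemmas (Alon et al., 2000). The unseen part must already have been nearly invisible before that stage, so Definition 1 applies.

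## 5 EXAMPLES

The three corollaries below are proved in App. D. In each, "learned from $O(\cdot)$ examples" refers to the guarantee of Theorem 3, for any fixed accuracy and even $L$. The exponent of $d$ does not depend on the accuracy.

**Does the Network Reach the Gaussian Exponent?** It does, up to the factor $d^{1/L}$. The definition of the generative leap is recalled in App. D.

**Corollary 1.** *Fix a Gaussian multi-index model with generative leap $k^\star$, and let $k=\max(2,k^\star)$. Its embeddings in all dimensions form a family with leap at most $k$. Hence it is learned from $O(d^{k/2+1/L})$ examples.*

**Does the Rate Survive Without Gaussian Inputs?** For polynomial decision boundaries, it survives under every log-concave distribution and for every position of the hidden subspace.

**Corollary 2.** *Fix $r$ and $k\ge2$. Let $x$ be any isotropic log-concave vector, scaled as in Section 2. Let $y\in\{\pm1\}$ satisfy $\eta(x)=F(p(U^Tx))$, where $p$ is any polynomial of degree at most $k$ and $F:\mathbb R\to[-1,1]$ is any nondecreasing function. The family of all such problems has leap at most $k$. Hence it is learned from $O(d^{k/2+1/L})$ examples.*

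This covers polynomial threshold functions of $r$ directions, their logistic versions, and XORs of $k$ halfspaces with random label flips. The noisy XOR of Theorem 2 is one of these problems. Fitting a general polynomial of degree $k$ would involve on the order of $d^k$ coefficients.

**Can Sums Learn a Deep ReLU Network?** Chen, Klivans and Meka (2021) proved that bias-free ReLU networks of any depth are learnable under Gaussian inputs in time that is a fixed polynomial in $d$. Their thresholding argument fits Definition 1, which lets us remove Gaussianity.

**Corollary 3.** *Fix $r$ and $\Lambda$. Let Assumption 1 hold, and let $x$ have a density $\pi$ with*

$$\pi(x+u)\,\pi(x-u)\ge e^{-\Lambda\|u\|^2}\pi(x)^2\quad\text{for all }x,u.\tag{3}$$

*Let $y=f(U^Tx)$, where $f:\mathbb R^r\to\mathbb R$ is 1-Lipschitz and positively homogeneous. The family of all such problems has leap at most $2$. Hence it is learned from $O(d^{1+1/L})$ examples in time $O(d^{3+2/L})$.*

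Condition (3) holds when $\nabla^2\log\pi\succeq-\Lambda I$. It also holds for any distribution after independent $N(0,I/\Lambda)$ noise is added. Up to scaling, $f(U^Tx)$ can be any bias-free ReLU network whose first weight matrix has rank at most $r$.

**Conclusion.** Weights that are plain sums can learn features, and they can do so without knowing the input distribution. Depth determines how much data they need. A block of $L$ layers attains the exponent $k/2+1/L$, which is the best possible for its degree in the labels.

**Limitations.** The constants in Theorem 3 are independent of $d$ but grow very quickly with the accuracy, and we report no experiments. For Gaussian inputs, the eigenvector method of Damian et al. (2025) avoids the factor $d^{1/L}$.

Theorem 2 concerns the mean-square alignment of polynomial estimators, such as a single block. Layers that are polynomials of degree $p$ in the earlier weights can reach label degree $1+p+\dots+p^{L-1}$, and the bound applies with that degree. We prove no lower bound for nonpolynomial layers. Finally, we do not claim that the construction describes the brain.

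## References

Adamczak, R. and Wolff, P. (2015). Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Probability Theory and Related Fields*.

Alon, N., Fischer, E., Krivelevich, M. and Szegedy, M. (2000). Efficient testing of large graphs. *Combinatorica*.

Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

Balasubramanian, K. and Kasiviswanathan, S. (2026). A dimension-free bound on the Poincaré constant of isotropic log-concave measures. arXiv:2610.07728.

Belilovsky, E., Eickenberg, M. and Oyallon, E. (2019). Greedy layerwise learning can scale to ImageNet. *ICML*.

Ben Arous, G., Gheissari, R. and Jagannath, A. (2021). Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*.

Bizeul, P., Klartag, B. and Lehec, J. (2026). Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.

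Brennan, M., Bresler, G., Hopkins, S., Li, J. and Schramm, T. (2021). Statistical query algorithms and low-degree tests are almost equivalent. *COLT*.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*.

Chen, S., Klivans, A. and Meka, R. (2021). Learning deep ReLU networks is fixed-parameter tractable. *FOCS*. arXiv:2009.13512.

Damian, A., Lee, J. D. and Bruna, J. (2025). The generative leap: Sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.

Damian, A., Nichani, E., Ge, R. and Lee, J. D. (2023). Smoothing the landscape boosts the signal for SGD. *NeurIPS*.

Daniely, A. (2026). Deep networks learn deep hierarchical models. arXiv:2601.00455.

Diakonikolas, I., Iakovidis, G., Kane, D. and Zarifis, N. (2025). Robust learning of multi-index models via iterative subspace approximation. arXiv:2502.09525.

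Diakonikolas, I., Kane, D., Kontonis, V., Tzamos, C. and Zarifis, N. (2021). Agnostic proper learning of halfspaces under Gaussian marginals. *COLT*.

Diakonikolas, I., Kane, D. and Ma, M. (2026). Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961.

Ghorbani, B., Mei, S., Misiakiewicz, T. and Montanari, A. (2021). Linearized two-layers neural networks in high dimension. *Annals of Statistics*.

Good, I. J. (1975). A new formula for cumulants. *Mathematical Proceedings of the Cambridge Philosophical Society*.

Gowers, W. T. (2008). Quasirandom groups. *Combinatorics, Probability and Computing*.

Gretton, A., Bousquet, O., Smola, A. and Schölkopf, B. (2005). Measuring statistical dependence with Hilbert-Schmidt norms. *ALT*.

Halko, N., Martinsson, P.-G. and Tropp, J. (2011). Finding structure with randomness. *SIAM Review*.

Hardt, M. and Price, E. (2014). The noisy power method. *NeurIPS*.

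Latourelle-Vigeant, H. and Misiakiewicz, T. (2026). Statistical-computational trade-offs in learning multi-index models via harmonic analysis. arXiv:2602.09959.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms*.

Ma, W.-D. K., Lewis, J. P. and Kleijn, W. B. (2020). The HSIC bottleneck. *AAAI*.

Montanari, A. and Richard, E. (2014). A statistical model for tensor PCA. *NeurIPS*.

Pogodin, R. and Latham, P. (2020). Kernelized information bottleneck leads to biologically plausible 3-factor Hebbian learning in deep networks. *NeurIPS*.

Ren, Y., Dandi, Y., Krzakala, F. and Lee, J. D. (2026). Provable learning of random hierarchy models and hierarchical shallow-to-deep chaining. arXiv:2601.19756.

Schramm, T. and Wein, A. (2022). Computational barriers to estimation from low-degree polynomials. *Annals of Statistics*.

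Sohn, Y. and Wein, A. (2025). Sharp phase transitions in estimation with low-degree polynomials. *STOC*.

Sriperumbudur, B., Fukumizu, K. and Lanckriet, G. (2011). Universality, characteristic kernels and RKHS embedding of measures. *JMLR*.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*.

Vempala, S. and Xiao, Y. (2011). Structure from local optima: Learning subspace juntas via higher order PCA. arXiv:1108.3329.

Wu, C., Masoomi, A., Gretton, A. and Dy, J. (2022). Deep layer-wise networks have closed-form weights. *AISTATS*. arXiv:2006.08539.

---

## A Proof for Theorem 1

**Assumptions and Notations.**

1. Constants $C$ depend only on $k$ and $L$, and may change from line to line.
2. For a random vector $F$, we write $\|F\|_p=(\mathbb E\|F\|^p)^{1/p}$. The Hilbert-Schmidt norm is $\|\cdot\|_{HS}$.
3. We use two standard consequences of the Poincaré inequality (Bakry et al., 2014, Chapter 4). It holds with the same constant for several independent copies of $x$. It also implies $\mathbb E|u\cdot x|^j\le C_j\|u\|^j$ for all $j$.

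The first lemma follows by iterating the Poincaré inequality, as in work on higher-order concentration (Adamczak and Wolff, 2015). Eq. (1) removes all the lower-order terms.

**Lemma 1.** *For $0\le j\le k$ and any linear map $A$ from $(\mathbb C^d)^{\otimes j}$ to a Hilbert space,*

$$\|A\tilde x^{\otimes j}\|_4\le C\|A\|_{HS}.$$

*Proof.* We use induction on $j$. The case $j=0$ is immediate. Let $j\ge1$. Symmetrizing $A$ does not increase its norm, so assume that it is symmetric.

Regard $F=A\tilde x^{\otimes j}$ as a function of the $(k+1)d$ real coordinates of $x$ and its partners. Then

$$\|\nabla F\|^2=(k+1)j^2\sum_{i=1}^d\big\|A(e_i\otimes\tilde x^{\otimes(j-1)})\big\|^2=(k+1)j^2\,\|A'\tilde x^{\otimes(j-1)}\|^2,$$

where $A'$ is a reshaping of $A$ with the same Hilbert-Schmidt norm. By induction, $\|\nabla F\|_4\le C\|A\|_{HS}$.

Eq. (1) gives $\mathbb EF=0$. The Poincaré inequality, applied to each real coordinate of $F$, yields $\|F\|_2\le\|\nabla F\|_2$. Applied to $\|F\|^2$, it yields

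$$\|F\|_4^4\le\|F\|_2^4+4\|F\|_4^2\|\nabla F\|_4^2.$$

Hence $\|F\|_4^2\le\|F\|_2^2+4\|\nabla F\|_4^2\le5\|\nabla F\|_4^2$. ∎

Define $T\mu=\mathbb E[(\mu\cdot\phi)\tilde x]$. Its transpose is $T^Tu=\mathbb E[(u\cdot\tilde x)\phi]$, and $Q=TT^T$. Let

$$(T_l,D_l)=(T^T,d^{k-1})\quad(l\text{ odd}),\qquad(T_l,D_l)=(T,d)\quad(l\text{ even}).$$

The error of layer $l$ is $\Delta_l=w_l-T_lw_{l-1}$.

**Lemma 2.** *The operator $T$ is real and $\|T\|_{HS}\le C$. Conditionally on $w_{l-1}$, for every fixed Hilbert-Schmidt operator $B$,*

$$\mathbb E\|\Delta_l\|^2\le\frac{CD_l}n\|w_{l-1}\|^2,\qquad\mathbb E\|B\Delta_l\|^2\le\frac Cn\|B\|_{HS}^2\|w_{l-1}\|^2.$$

*Proof.* Reversing the order of the partners conjugates $\tilde x$ and leaves $(x,y)$ unchanged. Thus $T$ is real.

Since $\|\chi\|=1$, we have the pointwise bound $\|B(\chi\otimes t)\|\le\|B(\,\cdot\otimes t)\|_{HS}$ for every tensor $t$. The right side no longer involves $\chi$. Applying Lemma 1 to each degree gives

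$$\|B\tilde x\|_4,\quad\|B\phi\|_4,\quad\|B(\tilde x\otimes\phi)\|_4\ \le\ C\|B\|_{HS},\tag{4}$$

for $B$ defined on the appropriate space. Lemma 1 with the identity map also gives $\|\tilde x\|_4^2\le Cd$ and $\|\phi\|_4^2\le Cd^{k-1}$.

As a tensor, $T=\mathbb E[\tilde x\otimes\phi]$. By Eq. (4),

$$\|T\|_{HS}^2=\mathbb E[T\cdot(\tilde x\otimes\phi)]\le C\|T\|_{HS}.$$

For odd $l$, the vector $\Delta_l$ is an average of $n$ independent centered terms. By Cauchy–Schwarz and Eq. (4),

$$\mathbb E\|B\Delta_l\|^2\le\frac1n\|w_{l-1}\cdot\tilde x\|_4^2\,\|B\phi\|_4^2\le\frac Cn\|w_{l-1}\|^2\|B\phi\|_4^2.$$

Taking $B$ to be the identity gives the first claim, and Eq. (4) gives the second. For even $l$, exchange $\phi$ and $\tilde x$. ∎

*Proof of Theorem 1.* Part I follows from $Q=TT^T$ and Lemma 2.

For Part II, let $\bar w_l=T_l\cdots T_1w_0$ and $m_l=\mathbb E\|w_l\|^2$. Then $\bar w_L=Q^{L/2}w_0$. For $l\ge1$ we have $\mathbb E\|\bar w_l\|^2=\|T_l\cdots T_1\|_{HS}^2\le C$. Also,

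$$w_l-\bar w_l=\Delta_l+\sum_{s=1}^{l-1}T_l\cdots T_{s+1}\Delta_s.$$

Every product in the sum has bounded Hilbert-Schmidt norm. Lemma 2 therefore gives

$$\mathbb E\|w_l-\bar w_l\|^2\le\frac Cn\Big(D_lm_{l-1}+\sum_{s=0}^{l-2}m_s\Big).\tag{5}$$

Put $\rho=d^k/n^2$. Our hypothesis implies $\rho\le1$ and $n\ge d$. We claim that

$$m_{2j}\le C(1+d\rho^j),\qquad m_{2j+1}\le C\Big(1+\frac{d^{k-1}}n(1+d\rho^j)\Big).\tag{6}$$

This holds for $m_0=d$. Suppose that it holds for all indices $s<l$. Then each of them satisfies $m_s/n\le C(d/n+\rho)\le C$. Eq. (5) now gives $m_l\le C+CD_lm_{l-1}/n$. Substituting the bound on $m_{l-1}$ proves Eq. (6) for $l$.

Using Eq. (6) in Eq. (5) with $l=L$, we obtain

$$\mathbb E\|w_L-\bar w_L\|^2\le C\Big(\frac dn+\rho+d\rho^{L/2}\Big).$$

Write $n=Kd^{k/2+1/L}$ with $K\ge1$. The three terms are at most $K^{-1}$, $K^{-2}$ and $K^{-L}$. Finally, $\bar w_L$ is real, so taking the real part of $w_L$ cannot increase the error. ∎

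## B Proof for Theorem 2

**Assumptions and Notations.**

1. Constants $C$ depend only on $g$, $L$ and $\delta$. We assume $d\ge\max(5,r+1)$, and write $\Theta=\log d+N/d^{k/2}$.
2. A kernel $B(U,U')$ is identified with its integral operator under the uniform distribution of $U$. Its operator norm is $\|B\|$. *Products of kernels are pointwise.*
3. Let $\kappa(U,U')=\mathbb E_x[g(U^Tx)g(U'^Tx)]$.
4. Let $B_0=1$ and $\beta_0=1$. For $1\le a\le r$, let $B_a(U,U')=Ue_a\cdot U'e_a$ and $\beta_a=1/d$.
5. Let $g_i(U)=g(U^Tx_i)$ and $g_I=\prod_{i\in I}g_i$. Put $G_j(U,U')=\sum_{|I|=j}g_I(U)g_I(U')$.

All these kernels, and their products, are positive semidefinite and have finite trace.

**Lemma 3.** *For $0\le m\le L$ and $0\le a\le r$, we have $\|\kappa^mB_a\|\le C\beta_ad^{-km/2}$.*

*Proof.* Let $R=U^TU'$, and let $\hat g_j$ be the normalized Hermite coefficient tensors of $g$. Mehler's formula gives

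$$\kappa(U,U')=\sum_{j\ge k}\langle\hat g_j,R^{\otimes j}\hat g_j\rangle.$$

Since $\|R\|\le1$, it follows that $|\kappa|\le\|R\|^k$. Each entry of $R$ is distributed as a coordinate of a random unit vector, so $\mathbb E\|R\|^{2t}\le C_td^{-t}$. Thus

$$\|\kappa^m\|_{HS}^2\le Cd^{-km},\qquad\|\kappa^mB_a\|_{HS}^2\le Cd^{-km-1}\quad(a\ge1).$$

This proves the case $a=0$. For $a\ge1$, we gain the remaining factor from eigenvalue multiplicities, as in Gowers (2008).

First, $\kappa^mB_a$ annihilates constant functions. Indeed, put $M(U)=\mathbb E_{U'}[\kappa(U,U')^mU']$. If an orthogonal map $O$ preserves $g$, the substitution $U'\mapsto U'O$ shows that $M(U)O=M(U)$. Each row of $M(U)$ is then a common fixed vector, so $M(U)=0$.

Next, the operator commutes with $SO(d)$, which acts transitively on the matrices $U$. An eigenspace with eigenvalue $\lambda\ne0$ is finite-dimensional and contains no nonzero constant. It is therefore a nontrivial orthogonal representation of $SO(d)$. For $d\ge5$ the Lie algebra $\mathfrak{so}(d)$ is simple, so it embeds in the orthogonal Lie algebra of this eigenspace. The eigenspace must have dimension at least $d$. Hence $d\lambda^2\le Cd^{-km-1}$. ∎

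**Lemma 4.** *For $0\le j\le L$ and $0\le a\le r$, the expectation over the inputs satisfies $\mathbb E\|G_jB_a\|\le C\beta_a\Theta^j$.*

*Proof.* **Step 1: a matrix Chernoff bound.** Let $Y$ be a sum of independent positive semidefinite matrices of norm at most $\varrho$. Tropp (2012, Lemmas 3.4 and 5.8) gives

$$\mathbb E\operatorname{Tr}e^{Y/\varrho}\le\operatorname{Tr}e^A,\qquad A=(e-1)\,\mathbb EY/\varrho.$$

Subtract the dimension from both sides and use $\operatorname{Tr}(e^A-I)\le e^{\|A\|}\operatorname{Tr}A$. This yields $\mathbb Ee^{\|Y\|/\varrho}\le e^{\|A\|}(1+\operatorname{Tr}A)$. By Jensen's inequality,

$$\mathbb E\|Y\|\le2\|\mathbb EY\|+\varrho\log\big(1+2\operatorname{Tr}(\mathbb EY)/\varrho\big).\tag{7}$$

Compression to increasing finite-dimensional subspaces extends Eq. (7) to trace-class operators.

**Step 2: disjoint groups of examples.** Fix at most $L$ disjoint groups of indices. Let $H_t$ be the sum of $g_i(U)g_i(U')$ over group $t$. For $j+m\le L$, define

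$$E_{j,m}=\mathbb E\|H_1\cdots H_j\,\kappa^mB_a\|.$$

We prove $E_{j,m}\le C\beta_ad^{-km/2}\Theta^j$ by induction on $j$. Lemma 3 is the case $j=0$.

For the inductive step, condition on the first $j-1$ groups and let $B=H_1\cdots H_{j-1}\kappa^mB_a$. The kernel $H_jB$ is a sum of the independent kernels $g_i(U)B(U,U')g_i(U')$. Each is positive semidefinite with norm at most $\|B\|$. The mean of their sum is at most $N\kappa B$ in the semidefinite order, and has trace at most $N^j$.

Apply Eq. (7) with $\varrho=\|B\|+\beta_ad^{-km/2}$. The logarithm is at most $C\log(Nd)\le C\Theta$. Therefore

$$E_{j,m}\le2NE_{j-1,m+1}+C\Theta\big(E_{j-1,m}+\beta_ad^{-km/2}\big).$$

Since $Nd^{-k/2}\le\Theta$, the induction is complete.

**Step 3: removing the groups.** For $j\ge1$, assign each index independently and uniformly to one of $j$ groups. A set of size $j$ meets every group with probability $j!/j^j$. Hence $G_j$ equals $j^j/j!$ times the average of $H_1\cdots H_j$ over assignments. Convexity of the norm and Step 2 finish the proof. ∎

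*Proof of Part I.* By Lemma 4 and Markov's inequality, with probability at least $1-\delta$ we have $\|G_jB_a\|\le C\beta_a\Theta^j$ for all $j$ and $a$. Fix such inputs.

For $a\ge1$, the operator $G_jB_a$ equals $AA^*$, where $A$ sends $(c_I)_{|I|=j}$ to the function $\sum_Ig_I(U)\,(c_I\cdot Ue_a)$. The same holds for $G_j$ with scalar coefficients. Consequently, all vectors $c_I\in\mathbb R^d$ satisfy

$$\mathbb E_U\Big\|\sum_{|I|=j}c_Ig_I\Big\|^2\le C\Theta^j\sum_{|I|=j}\|c_I\|^2,\qquad\mathbb E_U\Big\|U^T\sum_{|I|=j}c_Ig_I\Big\|^2\le\frac{C\Theta^j}d\sum_{|I|=j}\|c_I\|^2.\tag{8}$$

Now take any estimator $v$ of label degree $L$. Write $y_i=g_i(U)+\varepsilon_i$. Given $U$, the variables $\varepsilon_i$ are independent and centered, with variances in $[\frac34,1]$. Expanding the products gives

$$v=\sum_{|J|\le L}v_J\prod_{i\in J}\varepsilon_i,\qquad v_J=\sum_{j=0}^{L-|J|}v_{J,j},\qquad v_{J,j}=\sum_{|I|=j,\ I\cap J=\emptyset}c_{I\cup J}\,g_I(U).$$

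The products of the $\varepsilon_i$ are orthogonal given $U$. Therefore

$$\sum_J\mathbb E\|v_J\|^2\le(4/3)^L\,\mathbb E\|v\|^2,\qquad\mathbb E\|U^Tv\|^2\le\sum_J\mathbb E\|U^Tv_J\|^2.\tag{9}$$

Let $F_t=\sum_{|I|=t}\|c_I\|^2$. A set of size at most $L$ has at most $2^L$ subsets, so Eq. (8) implies

$$\sum_{|J|=t}\mathbb E\|v_{J,j}\|^2\le C\Theta^jF_{t+j},\qquad\sum_{|J|=t}\mathbb E\|U^Tv_{J,j}\|^2\le\frac{C\Theta^j}dF_{t+j}.\tag{10}$$

Since $c_J=v_J-\sum_{j\ge1}v_{J,j}$, the first halves of Eqs. (9) and (10) give

$$F_t\le C\Big(\mathbb E\|v\|^2+\sum_{j=1}^{L-t}\Theta^jF_{t+j}\Big).$$

Downward induction from $t=L$ yields $F_t\le C\Theta^{L-t}\mathbb E\|v\|^2$. The second halves of Eqs. (9) and (10) then give

$$\mathbb E\|U^Tv\|^2\le\frac Cd\sum_{t+j\le L}\Theta^jF_{t+j}\le\frac{C\Theta^L}d\,\mathbb E\|v\|^2.\qquad∎$$

*Proof of Part II.* When $q=0$, the vector $\chi(y)$ is affine in $y\in\{\pm1\}$. Each layer of Eq. (2) thus raises the label degree by at most one.

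The partners contribute a centered complex Gaussian vector $\gamma$ to $\tilde x$, with

$$\mathbb E\gamma\gamma^T=\sum_{t=1}^k\zeta^{2t}I=-I.$$

Hence $\mathbb E[\tilde x^{\otimes j}\mid x]$ is the Hermite tensor $He_j(x)$. Given $U$, the components of $T$ are

$$\tfrac12\big(\chi(1)-\chi(-1)\big)\otimes U^{\otimes j}\,\mathbb E[g(z)He_j(z)],\qquad1\le j\le k,$$

where $z\sim N(0,I_r)$. Thus $Q=UQ_0U^T$ for a nonzero matrix $Q_0$ that does not depend on $d$ or $U$.

The vector $\bar v=Q^{L/2}w_0$ lies in the span of $U$, and

$$\mathbb E_U\|\bar v\|^2=\operatorname{Tr}(Q_0^L)\,\|w_0\|^2/d.$$

For large $d$, this is at least $\frac12\operatorname{Tr}Q_0^L$ with probability $1-\delta/2$.

Write $n=Kd^{k/2+1/L}$. By enlarging $C$, we may assume that $K$ exceeds any fixed constant. Theorem 1 and Markov's inequality show that, with probability $1-\delta/2$, the expectation of $\|v-\bar v\|^2$ over $U$ and the labels is at most $C/K$. On both events, $\mathbb E\|v\|^2\ge1/C$, and

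$$1-\mathcal A(v)\le\frac{\mathbb E\|v-\bar v\|^2}{\mathbb E\|v\|^2}\le\frac CK.\qquad∎$$

## C Proof for Theorem 3

**Lemma 5.** *Given $q$, $\tau$, $k$, $L$ and $\theta,\delta>0$, there are $M$ and $K$ with the following property. Let $W$ have at most $q$ columns, and run a stage of $M$ blocks with $n\ge Kd^{k/2+1/L}$. With probability at least $1-\delta$,*

$$\big|\operatorname{Cov}\big(h(W^Tx,y),(u\cdot x)^j\big)\big|\le\theta/2$$

*for all $1\le j\le k$, all 1-Lipschitz $h$ with $|h|\le1$, and all $u$ of norm at most $1$ orthogonal to the outputs of the stage.*

*Proof.* By scaling, it suffices to treat unit vectors $u$.

**Step 1: the outputs capture $Q$.** Let $v_1,\dots,v_M$ be the outputs. Their limits $\bar v_1,\dots,\bar v_M$ in Theorem 1 are independent $N(0,Q^L)$ vectors. Define

$$Z=\Big\|Q^L-\frac1M\sum_i\bar v_i\bar v_i^T\Big\|_{HS}+\frac1M\sum_i\|v_i-\bar v_i\|^2.$$

We have $\mathbb E\|\bar v_i\|^4\le3(\operatorname{Tr}Q^L)^2\le C$. Theorem 1 then gives $\mathbb EZ\le C(M^{-1/2}+K^{-1})$.

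If $u$ is orthogonal to every $v_i$, then $(u\cdot\bar v_i)^2\le\|v_i-\bar v_i\|^2$. Hence $u^TQ^Lu\le Z$. By Jensen's inequality,

$$\|T^Tu\|^2=u^TQu\le Z^{1/L}.$$

**Step 2: test functions in the kernel space.** Let $\tilde h$ belong to the Gaussian reproducing kernel Hilbert space, with norm at most $R$. Evaluate it at $(W^Tx,y)$. For $1\le i\le k$,

$$\big|\mathbb E[\tilde h\,(u\cdot\tilde x)^i]\big|=\big|T^Tu\cdot(\tilde h\otimes u^{\otimes(i-1)})\big|\le RZ^{1/(2L)}.$$

Let $x'$ be another independent input. The vector $x'+\tilde x-x$ is independent of $(x,y)$ and has the distribution of $\tilde x$. By Eq. (1),

$$\mathbb E\big[(u\cdot\tilde x+u\cdot x')^j\mid x,y\big]=(u\cdot x)^j.$$

Multiply by $\tilde h$, take expectations, and expand the left side. The term with no factor $u\cdot\tilde x$ is $\mathbb E\tilde h\,\mathbb E(u\cdot x)^j$. Therefore

$$\operatorname{Cov}\big(\tilde h,(u\cdot x)^j\big)=\sum_{i=1}^j\binom ji\,\mathbb E[(u\cdot x)^{j-i}]\;\mathbb E[\tilde h\,(u\cdot\tilde x)^i].$$

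Its absolute value is at most $CRZ^{1/(2L)}$.

**Step 3: Lipschitz test functions.** Fix $\gamma>0$. We have $\mathbb E\|(W^Tx,y)\|^2\le q+1$. Multiplying $h$ by a suitable compactly supported Lipschitz cutoff, depending only on $q$, $\tau$ and $\gamma$, thus changes it by at most $\gamma$ in $L^2$.

By Arzelà–Ascoli, the resulting functions form a totally bounded set in the supremum norm. The Gaussian kernel space is dense among the continuous functions that vanish at infinity (Sriperumbudur et al., 2011). Approximating a finite net, we find $R=R(q,\tau,\gamma)$ such that every $h$ is within $2\gamma$ in $L^2$ of some $\tilde h$ of norm at most $R$.

The covariance in the lemma is therefore at most $C\gamma+CRZ^{1/(2L)}$. Choose $\gamma$ so that the first term is $\theta/4$. Then choose $M$ and $K$ so that, by Markov's inequality, the second is at most $\theta/4$ with probability $1-\delta$. ∎

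*Proof of Theorem 3.* We obtain error $8\epsilon$, which suffices after rescaling $\epsilon$. Take $\theta$ from Definition 1.

**Step 1: some stage has found enough features.** Let $S=\lceil C'r/\theta^2\rceil$, where $C'$ is a sufficiently large constant depending only on $k$. Choose $M_1,\dots,M_S$ successively by Lemma 5, with $\delta=\epsilon/S$. Let $K$ exceed all the corresponding constants. Each stage uses fresh examples, so all stages succeed with probability at least $1-\epsilon$.

Let $W_s$ be the feature matrix after stage $s$, and put $P_s=W_sW_s^T$ and $P_0=0$. The projections are nested, so

$$\sum_{s=0}^{S-1}\|(P_{s+1}-P_s)U\|_{HS}^2\le r.$$

Choose $s$ whose term is at most $r/S$. For a unit vector $\xi\in\mathbb R^r$, let

$$u=(I-P_s)U\xi,\qquad u'=(I-P_{s+1})U\xi.$$

Then $\|u-u'\|\le\sqrt{r/S}$. The moment bounds on $x$ give

$$\mathbb E\big|(u\cdot x)^j-(u'\cdot x)^j\big|\le C\sqrt{r/S}\qquad(j\le k),$$

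where $C$ depends only on $k$.

The vector $u'$ is orthogonal to the outputs of stage $s+1$. Moreover, $h(U^TP_sx,y)$ is a 1-Lipschitz function of $(W_s^Tx,y)$ whenever $h$ is 1-Lipschitz. If all stages succeed, Lemma 5 gives

$$\mathcal D_k(P_s)\le\theta/2+C\sqrt{r/S}\le\theta.$$

By Definition 1, $\eta$ is within $\epsilon$ in $L^1$ of a $(1/\theta)$-Lipschitz function $f$ of $U^TP_sx$. This is also a $(1/\theta)$-Lipschitz function of $W_S^Tx$.

**Step 2: approximation by cells.** Let $q\le\sum_sM_s$ be the number of columns of $W_S$. Cover the ball of radius $\sqrt q/\epsilon$ by disjoint cubes of diameter $\theta\epsilon$. Make the remainder of $\mathbb R^q$ one outer cell, which has probability at most $\epsilon^2$. The number $J$ of cells is bounded independently of $d$.

Let $\Pi$ denote conditional expectation given the cell. On the cubes, use

$$\eta-\Pi\eta=(\eta-f)+(f-\Pi f)+\Pi(f-\eta).$$

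Each term contributes at most $\epsilon$ in $L^1$. The outer cell contributes at most $2\epsilon$ by Cauchy–Schwarz. Thus $\mathbb E\|\eta-\Pi\eta\|\le5\epsilon$ when all stages succeed. Otherwise it is at most $2$. Its overall expectation is at most $7\epsilon$.

**Step 3: estimation within cells.** Condition on $W_S$. Let cell $c$ have probability $p_c>0$ and contain $n_c$ readout examples. Put $\sigma_c^2=\mathbb E[\|y\|^2\mid c]$.

Given $n_c$, the expected error of the cell average is at most $\sigma_c\sqrt{2/(n_c+1)}$. This includes the case $n_c=0$. Since $\mathbb E[1/(n_c+1)]\le1/(np_c)$,

$$\mathbb E\|\hat\eta-\Pi\eta\|\le\sqrt{2/n}\sum_c\sigma_c\sqrt{p_c}\le\sqrt{2J/n}.$$

This is at most $\epsilon$ after enlarging $K$, which proves Part I.

For Part II, let $c^*$ and $\hat c$ maximize $\eta(x)$ and $\hat\eta(x)$ respectively. The excess error at $x$ is $\eta_{c^*}(x)-\eta_{\hat c}(x)\le2\|\hat\eta(x)-\eta(x)\|$. ∎

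## D Proof for Corollaries 1, 2 and 3

In each case we verify Definition 1 and apply Theorem 3. Throughout, $z=U^Tx=a+b$.

**Proof for Corollary 1.** Damian et al. (2025) construct subspaces $0=V_0\subset V_1\subset\dots\subset V_m=\mathbb R^r$ as follows. Given $V_t$, let $k_t\ge1$ be the first degree for which the random tensor

$$\mathbb E\big[He_{k_t}(z_{V_t^\perp})\mid z_{V_t},y\big]\tag{11}$$

is nonzero. Then $V_{t+1}$ is $V_t$ together with the directions spanned by this tensor. In particular, a vector $\xi\perp V_t$ whose contraction with Eq. (11) vanishes almost surely is orthogonal to $V_{t+1}$. The generative leap is $k^\star=\max_tk_t$.

Let $\Sigma=U^TPU$. The joint law of $(a,b,y)$ is obtained by setting

$$a=\Sigma z+(\Sigma-\Sigma^2)^{1/2}\gamma,\qquad b=z-a,$$

where $\gamma$ is an independent standard Gaussian. Thus $\mathcal D_k$ depends only on $\Sigma$. As a supremum of continuous functions, it is lower semicontinuous on the compact set $0\preceq\Sigma\preceq I$.

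**Step 1: $\mathcal D_k=0$ implies $\Sigma=I$.** For a bounded Lipschitz function $\psi$ of the label, define the smooth function

$$\Phi(\omega)=e^{\|\omega\|^2/2}\,\mathbb E[\psi(y)e^{i\omega\cdot z}].$$

Gaussian conditioning on $z$ gives

$$\frac{\mathbb E[\psi(y)e^{i\alpha\cdot a}e^{i\nu\cdot b}]}{\mathbb Ee^{i\nu\cdot b}}=e^{-\alpha^T\Sigma\alpha/2}\,\Phi\big(\Sigma\alpha+(I-\Sigma)\nu\big).$$

If $\mathcal D_k=0$, the left side equals its value at $\nu=0$ up to $O(\|\nu\|^{k+1})$. Let $\mathcal R$ and $\mathcal N$ be the ranges of $\Sigma$ and $I-\Sigma$. It follows that the derivatives of $\Phi$ of orders $1,\dots,k$ along $\mathcal N$ vanish on $\mathcal R$.

We may differentiate these identities along $\mathcal R$, and $\mathcal R+\mathcal N=\mathbb R^r$. Hence every derivative of order at most $k$ with at least one direction in $\mathcal N$ vanishes on $\mathcal R$.

We now show by induction that $V_t\subset\mathcal N^\perp$. This is clear for $t=0$. If it holds for $t$, then $V_t\subset\ker(I-\Sigma)\subset\mathcal R$. At $\omega\in V_t$, the derivative tensor of $\Phi$ of order $k_t$ along $V_t^\perp$ equals

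$$i^{k_t}e^{\|\omega\|^2/2}\,\mathbb E\big[\psi(y)e^{i\omega\cdot z_{V_t}}He_{k_t}(z_{V_t^\perp})\big].$$

Its contraction with any $\xi\in\mathcal N$ vanishes, for all $\psi$ and $\omega\in V_t$. These test functions determine conditional expectations. Thus $\xi$ annihilates Eq. (11), and $\xi\perp V_{t+1}$. At $t=m$ we obtain $\mathcal N=0$.

**Step 2: compactness.** Choose a Lipschitz function $f$, with constant $\ell\ge1$, such that $\mathbb E\|\eta-f(z)\|\le\epsilon/2$. By Step 1, $\mathcal D_k$ is bounded away from zero on the compact set where $\operatorname{Tr}(I-\Sigma)\ge(\epsilon/2\ell)^2$. Choose $\theta$ below that bound and below $1/\ell$.

If $\mathcal D_k(P)\le\theta$, then $\mathbb E\|b\|^2=\operatorname{Tr}(I-\Sigma)<(\epsilon/2\ell)^2$. Therefore $\mathbb E\|\eta-f(a)\|\le\epsilon$. ∎

**Proof for Corollary 2.** Constants $C$ depend only on $k$ and $r$. Constant polynomials are trivial. Otherwise, by absorbing an increasing affine map into $F$, assume that $\mathbb Ep(z)=0$ and $\mathbb Ep(z)^2=1$.

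The vector $z$ is a fixed multiple of an isotropic log-concave vector. We use two facts about such vectors.

1. An isotropic log-concave density on $\mathbb R^r$ is at least $2^{-8r}$ on the ball of radius $1/9$ (Lovász and Vempala, 2007, Theorem 5.14). Hence the coefficients of $p$ are bounded by $C$.
2. A polynomial $p_0$ of degree at most $k$ satisfies $\Pr(|p_0(z)|\le\delta\|p_0(z)\|_2)\le C\delta^{1/k}$ (Carbery and Wright, 2001, Theorem 8). Hence $\sup_t\Pr(|p(z)-t|\le\delta)\le C\delta^{1/k}$.

Fix $\delta\in(0,1)$. Let $F_\delta(t)$ be the average of $F$ over $[t-\delta^2,t+\delta^2]$, a $\delta^{-2}$-Lipschitz function. Let $\bar p(a)=\mathbb E_{b'}p(a+b')$, where $b'$ is an independent copy of $b$. Define

$$G=F(p(z))-F_\delta(\bar p(a)),\qquad D=p(z)-\bar p(a).$$

**Step 1: $\mathbb E[GD]$ is small.** Taylor's formula gives

$$D=\sum_{1\le|\alpha|\le k}c_\alpha(a)\,(b^\alpha-\mathbb Eb^\alpha),\qquad c_\alpha=\partial^\alpha p/\alpha!.$$

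Since $\mathbb E[y\mid x]=F(p(z))$,

$$\mathbb E[GD]=\sum_\alpha\operatorname{Cov}\Big(\big(y-F_\delta(\bar p(a))\big)c_\alpha(a),\ b^\alpha\Big).$$

Multiply the first argument of each covariance by a 1-Lipschitz cutoff that equals $1$ for $\|a\|\le\delta^{-2}$ and $0$ for $\|a\|\ge\delta^{-2}+1$. By Cauchy–Schwarz and the moment bounds, this changes the sum by at most $C\delta^2$.

The resulting test functions are bounded and Lipschitz, with constants depending only on $k$, $r$ and $\delta$. By polarization, each monomial $b^\alpha$ is a fixed linear combination of powers $(\xi\cdot b)^{|\alpha|}$. Therefore $\mathbb E[GD]\le C\delta^2+C_\delta\mathcal D_k(P)$. For sufficiently small $\theta$, the condition $\mathcal D_k(P)\le\theta$ implies $\mathbb E[GD]\le C\delta^2$.

**Step 2: $\mathbb E|G|$ is small.** Because $F$ is nondecreasing, $GD=|G||D|$ when $|D|>\delta^2$. Otherwise $GD\ge-2\delta^2$. Hence

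$$\mathbb E\big[|G|\,\mathbf 1_{|D|>\delta}\big]\le\frac{\mathbb E[GD]+2\delta^2}\delta\le C\delta.$$

When $|D|\le\delta$, we have $|G|\le F(p(z)+2\delta)-F(p(z)-2\delta)$. The measure $dF$ has mass at most $2$. By Fubini's theorem, the expectation of this difference is at most

$$2\sup_t\Pr(|p(z)-t|\le2\delta)\le C\delta^{1/k}.$$

Let $f$ be $F_\delta\circ\bar p$ multiplied by the same cutoff. Then $\mathbb E|\eta-f(a)|\le C\delta^{1/k}$, and the Lipschitz constant of $f$ is bounded in terms of $k$, $r$ and $\delta$. Choose $\delta$ to make the error at most $\epsilon$, and decrease $\theta$ until $f$ is $(1/\theta)$-Lipschitz. ∎

**Proof for Corollary 3.** Let $D(x)=f(U^Tx)-f(U^TPx)$. This function is positively homogeneous and 2-Lipschitz, and $|D(x)|\le\|b\|$. It depends only on $P'x$, where $P'$ projects onto the span of the columns of $U$ and $PU$. We have $\mathbb E\|P'x\|^2\le2r$ and $\mathbb E\|b\|^2\le r$.

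Suppose that $\mathbb E|D|>\epsilon$. By homogeneity, some unit vector $u$ in the range of $P'$ satisfies $|D(u)|\ge\epsilon/\sqrt{2r}$.

The set $A=\{x:\|P'x\|\le2\sqrt r\}$ has probability at least $\frac12$. Put $t=10r/\epsilon$. For $x\in A$,

$$|D(x+tu)|\ge t\epsilon/\sqrt{2r}-4\sqrt r\ge2\sqrt r+1.$$

Integrating the square root of Eq. (3) over $A$ and applying Cauchy–Schwarz gives $\Pr(A)^2\le e^{\Lambda t^2}\Pr(A+tu)$. Thus

$$\Pr\big(|D|\ge2\sqrt r+1\big)\ge\theta,\qquad\text{where }\theta=\tfrac14e^{-\Lambda t^2}.$$

Following Chen et al. (2021), test against a threshold on the residual:

$$h(a,y)=\tfrac12\min\big\{1,\ (|y-f(a)|-2\sqrt r)_+\big\}.$$

This function is 1-Lipschitz and has mean at least $\theta/2$. Wherever it is positive, $\|b\|^2\ge4r$. Therefore

$$\operatorname{Cov}(h,\|b\|^2)\ge3r\,\mathbb Eh\ge\tfrac32r\theta.$$

One of the $r$ coordinates of $b$ then witnesses $\mathcal D_2(P)>\theta$. Equivalently, $\mathcal D_2(P)\le\theta$ implies $\mathbb E|y-f(a)|\le\epsilon$, as Definition 1 requires.

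Finally, the network has a bounded number of blocks, and each costs $O(n^2d)$. With $n=O(d^{1+1/L})$, the total time is $O(d^{3+2/L})$. ∎
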